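# A distributed OPF method with bounded penalties: a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem for Erseghe's distributed augmented Lagrangian method for optimal power flow (OPF). The theorem is false as printed, and we give a short proof of a corrected form. We assume compact local constraints, continuous costs, bounded penalties, a multiplier safeguard compatible with the consensus constraint, and a local solver that returns a local minimum without increasing its objective. Then the multipliers converge, and every limit point satisfies the KKT conditions with limiting subgradients. If the data are also subanalytic, as in OPF with polynomial costs, the consensus variables converge. The proof rests on a single decreasing sequence. It also gives convergence of the consensus variables when the penalties grow geometrically in fixed proportions, the cost is Lipschitz, and the constraints are subanalytic. Counterexamples refute the stronger printed claims, including local minimality of the limit.

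**Keywords:** Augmented Lagrangian methods; Convergence guarantee; Distributed processing; Łojasiewicz inequality; Optimal power flow

## Introduction

Distributed OPF methods let each region of a grid solve its own problem and negotiate boundary voltages with its neighbors. Erseghe [1] does this without convex relaxation, by combining alternating updates with the safeguarded multipliers and adaptive penalties of Andreani et al. [2]. The main guarantee is Theorem 4 of [1], which concerns bounded penalties. It asserts that the multipliers and the consensus variables converge, that the primal variables converge when the coupling matrix is injective, and that all limit points are Karush–Kuhn–Tucker (KKT) points and local minima.

That statement cannot be proved at its printed strength, because three of its claims are false.

- The consensus and primal variables need not converge for general continuous data (Example 1). The argument in [1] infers convergence from the fact that successive differences vanish.
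- The limit need not be a local minimum, even in a two-bus OPF problem (Example 2).
- The KKT conditions may fail when written with proximal subgradients, as they are in [1] (Example 3).

We prove the remaining claims under the hypotheses of [1], with limiting subgradients in the KKT conditions. We also recover convergence of the iterates for subanalytic data, which include OPF with piecewise polynomial costs.

The only earlier proof we know is that of [1]. It keeps the quadratic penalty in its potential, splits it into two orthogonal parts, and controls the increments by contradiction. None of this is needed. With bounded penalties the residual decays geometrically, so the *ordinary* Lagrangian at the limit multiplier, plus a geometric term, is decreasing. The square root of its decrement bounds the step, the errors and the subgradient simultaneously. Stationarity follows at once, and convergence follows from one integral comparison.

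The ingredients have a history. Sun and Sun [3] describe the result of [1] as subsequential and point out that bounded penalties are a strong assumption. Magnússon et al. [4] obtain first-order conditions at limit points of ADMM when the multipliers converge, under regularity assumptions. Convergence through the Łojasiewicz inequality was developed by Absil et al. [5] for descent methods, from whom we take the integral comparison, and by Attouch and Bolte [6] for proximal methods. Frankel et al. [7] allow errors in the subgradient estimate. Closest to our argument is the framework of Sun et al. [8]: our two basic estimates have their form, and adding the tail of the errors to the objective is their device. We do not invoke their theorem, and we avoid its auxiliary variable and its recursion between consecutive steps. The only deep result we cite is the inequality of Bolte et al. [9], which we apply uniformly on the limit set as in [10]. Example 1 adapts the familiar spiral counterexamples, see [5], and [11] for a recent one concerning another splitting method.

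We first recall the OPF problem. We then state the algorithm in abstract form, prove the guarantees, and specialize them to OPF. The counterexamples come last.

## The OPF problem

### Standard formulation

Bus $i$ has complex voltage $V_i$, and its active and reactive powers are determined by the admittance matrix $Y$ through

$$P_i+\mathrm{j}Q_i=V_i\sum_j Y_{ij}^*V_j^* .$$

The goal is to minimize $\sum_i f_i(P_i)$ subject to lower and upper bounds on $|V_i|$, $P_i$ and $Q_i$.

### Region-based formulation

The buses are divided into regions. Region $k$ stores in a vector $x_k$ the voltages of its own buses and copies of those of adjacent buses. Its voltage and power bounds define a compact set $\mathcal X_k$, and its cost is $F_k(x_k)$. For each line $(i,j)$ leaving the region, $A_kx_k$ lists the quantities

$$\rho\,(x_{k,i}-x_{k,j}),\qquad \zeta\,(x_{k,i}+x_{k,j}),$$

with fixed $\rho,\zeta>0$. The copies agree exactly when the two ends of each such line report opposite differences and equal sums. These conditions define a linear space $\mathcal Z$. Complex numbers are treated as pairs of reals.

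## The distributed approach

### Reference optimization problem

The abstract problem is

$$\min F(x)\quad\text{s.t.}\quad x\in\mathcal X,\quad z\in\mathcal Z,\quad Ax=z. \tag{1}$$

Here $F=\sum_kF_k$ is continuous, $\mathcal X=\prod_k\mathcal X_k$ is compact, $A=\operatorname{diag}(A_k)$, and $\mathcal Z$ is a linear space with orthogonal projector $L$. Let $\eta_{\mathcal X}$ be zero on $\mathcal X$ and $+\infty$ elsewhere, and let $\partial$ be the limiting subdifferential. A *KKT point* is a triple satisfying

$$0\in\partial(F+\eta_{\mathcal X})(x)+A^T\lambda,\qquad Ax=z\in\mathcal Z,\qquad x\in\mathcal X,\qquad\lambda\perp\mathcal Z. \tag{2}$$

We call the data *subanalytic* if the graph of $F$ over $\mathcal X$ is a subanalytic set. This holds whenever $F$ and $\mathcal X$ are semialgebraic.

We use three published facts. In each, $g$ is continuous on $\mathcal X$ and equals $+\infty$ elsewhere.

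**(F1) Calculus** [12, 8.8, 9.13, 10.1, 10.10]. If $h$ is $C^1$, then $\partial(g+h)=\partial g+\nabla h$. If $h$ is Lipschitz near $x$ with constant $\ell$, then $\partial(g+h)(x)\subset\partial g(x)+\partial h(x)$, and the elements of $\partial h(x)$ have norm at most $\ell$. In both cases $0\in\partial(g+h)(x)$ at a local minimum of $g+h$.

**(F2) Closedness** [12, 8.7]. If $x_j\to x$ in $\mathcal X$ and $\operatorname{dist}(0,\partial g(x_j))\to0$, then $0\in\partial g(x)$.

**(F3) Łojasiewicz inequality** [9, Theorem 3.1]. If $g$ has a subanalytic graph and $0\in\partial g(\bar x)$, then there are $\alpha\in[\frac12,1)$ and $C>0$ such that

$$|g(x)-g(\bar x)|^\alpha\le C\operatorname{dist}(0,\partial g(x))\quad\text{for all }x\in\mathcal X\text{ near }\bar x .$$

The restriction $\alpha\ge\frac12$ is harmless, since the exponent can always be increased.

### Alternating direction search

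Fix $0<\theta<1<\tau$, and let $\mathcal P$ be the projection onto a compact box. The penalties form a positive vector $\epsilon_t$. We write $E_t=\operatorname{diag}(\epsilon_t)$, $\|u\|_{E}^2=u^TEu$, and

$$z_t=LAx_t,\qquad r_t=Ax_t-z_t .$$

**Algorithm 1** ([1]). Starting from $x_0,\lambda_0,\epsilon_0$, repeat the following.

1. Find a local minimum $x_{t+1}$ over $\mathcal X$ of
$$\Phi_t(x)=F(x)+\lambda_t^TAx+\tfrac12\|Ax-z_t\|_{E_t}^2, \tag{3}$$
with $\Phi_t(x_{t+1})\le\Phi_t(x_t)$ whenever $x_t\in\mathcal X$.
2. Compute $z_{t+1}$ and $r_{t+1}$.
3. Set $\lambda_{t+1}=\mathcal P[\lambda_t+E_tr_{t+1}]$.
4. Update the penalties by one of two rules.
   - *Central rule.* Multiply $\epsilon_t$ by $\tau$ if the test $\|r_{t+1}\|_\infty\le\theta\|r_t\|_\infty$ fails, and otherwise keep it.
   - *Local rule.* Each region applies the test to its own block of the residual. It proposes its largest current penalty, multiplied by $\tau$ if the test fails. Each shared constraint receives the larger of the proposals from its two ends.

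As in [1, (21), (25)], we assume throughout that

$$LE_t=E_tL,\qquad\lambda_t\perp\mathcal Z. \tag{4}$$

The second condition requires a box compatible with $\mathcal Z$. For OPF, (4) holds if $\lambda_0\perp\mathcal Z$, the two ends of each line start with equal penalties, and the box is $[-\Lambda,\Lambda]^m$, as in the experiments of [1]. Indeed, $\mathcal Z^\perp$ is defined by pairs of coordinates being equal or opposite, and symmetric clipping preserves these relations.

### Convergence guarantees

**Theorem 1 (Bounded penalties).** *Consider Algorithm 1 under (4), with either rule, and suppose that $\{\epsilon_t\}$ is bounded.*

1. *We have $r_t=O(\theta^t)$ and $\lambda_t=\lambda^*+O(\theta^t)$ for some $\lambda^*$, and $\sum_t\|z_{t+1}-z_t\|^2<\infty$.*
2. *The sequence $\{x_t\}$ has limit points, and for each limit point $x^*$ the triple $(x^*,Ax^*,\lambda^*)$ satisfies (2). The distance from $(x_t,z_t,\lambda_t)$ to the set of KKT points tends to zero.*
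3. *If the data are subanalytic, then $\sum_t\|z_{t+1}-z_t\|<\infty$, so $\{z_t\}$ converges. If in addition $A^TA$ is invertible, then $\{x_t\}$ converges.*

**Proof.** All estimates are for large $t$, and $C$ denotes a constant independent of $t$ that may change from line to line.

*Step 1: the multipliers.* Penalties never decrease, and each failed test multiplies the largest penalty of some region by at least $\tau$. So only finitely many tests fail, and $r_t=O(\theta^t)$. Since $\lambda_t$ lies in the box and $\mathcal P$ is nonexpansive,

$$\|\lambda_{t+1}-\lambda_t\|\le\|E_tr_{t+1}\|=O(\theta^t).$$

Hence $\lambda_t=\lambda^*+O(\theta^t)$, and $\lambda^*\perp\mathcal Z$ by (4).

*Step 2: two estimates.* Put

$$g(x)=F(x)+\eta_{\mathcal X}(x)+(\lambda^*)^TAx,\qquad s_t=Ax_{t+1}-z_t,$$

and let $d_t=\|s_t\|_{E_t}/\sqrt2$ and $q=\sqrt\theta$. The solver's descent condition and, by (F1), its local minimality read

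$$g(x_{t+1})+d_t^2\le g(x_t)+(\lambda_t-\lambda^*)^TA(x_t-x_{t+1})+\tfrac12\|r_t\|_{E_t}^2,$$

$$-A^T(\lambda_t-\lambda^*+E_ts_t)\in\partial g(x_{t+1}).$$

Since $\mathcal X$ and $E_t$ are bounded, Step 1 gives a constant $C_0$ with

$$g(x_{t+1})+d_t^2\le g(x_t)+C_0q^{2t},\qquad \operatorname{dist}(0,\partial g(x_{t+1}))\le C_0(d_t+q^t). \tag{5}$$

Moreover $\|z_{t+1}-z_t\|=\|Ls_t\|\le Cd_t$, because $\epsilon_t\ge\epsilon_0>0$.

*Step 3: a decreasing sequence.* Let $K=(C_0+1)/(1-q^2)$. By (5), the bounded sequence $g(x_t)+Kq^{2t}$ decreases at step $t$ by at least $d_t^2+q^{2t}$. Call its limit $g^*$, and define

$$U_t=g(x_t)+Kq^{2t}-g^*>0,\qquad\delta_t=\sqrt{U_t-U_{t+1}} .$$

Then $g(x_t)\to g^*$, and

$$\sum_t\delta_t^2<\infty,\qquad d_t\le\delta_t,\qquad q^t\le\delta_t,\qquad\operatorname{dist}(0,\partial g(x_{t+1}))\le 2C_0\delta_t. \tag{6}$$

This proves point 1. Limit points exist by compactness, and each satisfies $0\in\partial g(x^*)$ by (6) and (F2). Together with $r_t\to0$ and $\lambda^*\perp\mathcal Z$, this is (2). A bounded sequence approaches its set of limit points, so point 2 follows.

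*Step 4: finite length.* For subanalytic data the graph of $g$ is subanalytic, being the image of the graph of $F$ over $\mathcal X$ under an invertible linear map. The limit points of $\{x_t\}$ form a compact set on which $g=g^*$ and $0\in\partial g$. Cover it by finitely many neighborhoods from (F3), and take the largest exponent $\alpha$. The iterates eventually stay in their union, so (6) gives $|g(x_{t+1})-g^*|\le C\delta_t^{1/\alpha}$. As $q^t\le\delta_t\le1$ and $1/\alpha\le2$,

$$U_t=\delta_t^2+Kq^{2t+2}+\bigl(g(x_{t+1})-g^*\bigr)\le C\delta_t^{1/\alpha}.$$

Therefore

$$\delta_t=\frac{U_t-U_{t+1}}{\delta_t}\le C\,\frac{U_t-U_{t+1}}{U_t^{\alpha}}\le C\int_{U_{t+1}}^{U_t}u^{-\alpha}\,du .$$

These integrals have a finite sum because $\alpha<1$. Thus $\sum_t d_t<\infty$, and $\{z_t\}$ has finite length. If $A^TA$ is invertible, then $x_t=(A^TA)^{-1}A^T(z_t+r_t)$ converges too. ∎

Theorem 5 of [1] is a companion statement for unbounded penalties. Both of its convergence claims fail, even for semialgebraic data (Examples 4 and 5). The claim about $\{z_t\}$ can be recovered under a growth condition, which holds for instance when all penalties are eventually multiplied by $\tau$ at every iteration.

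**Theorem 2 (Geometrically growing penalties).** *Consider Algorithm 1 under (4). Suppose that $F$ is Lipschitz near $\mathcal X$ and that, for large $t$, $E_t=c_tE$ with $E$ fixed and positive definite and $1/c_t=O(q^{2t})$, where $0<q<1$. Let*

$$g(x)=\tfrac12\|(I-L)Ax\|_E^2+\eta_{\mathcal X}(x).$$

*Then every limit point of $\{x_t\}$ satisfies $0\in\partial g(x^*)$. If $\mathcal X$ is subanalytic, then $\{z_t\}$ converges.*

**Proof.** Since $L$ commutes with $E$, we have $\Phi_t/c_t+\eta_{\mathcal X}=g+h_t$, where

$$h_t(x)=\frac{F(x)+\lambda_t^TAx}{c_t}+\tfrac12\|LAx-z_t\|_E^2 .$$

Set $d_t=\|z_{t+1}-z_t\|_E/\sqrt2$. The multipliers are bounded, so $h_t(x_t)=O(q^{2t})$ and $h_t(x_{t+1})=d_t^2+O(q^{2t})$. On a small enough neighborhood of $x_{t+1}$, the function $h_t$ is Lipschitz with constant $C(d_t+q^t)$. The descent condition and (F1) now give (5). Steps 3 and 4 derive $0\in\partial g(x^*)$ and, when $g$ is subanalytic, $\sum_td_t<\infty$ from (5) alone, so they apply unchanged. ∎

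## The distributed OPF algorithm

For OPF the additional hypothesis of Theorem 1 is automatic with the usual costs.

**Corollary 3 (OPF).** *Let each $f_i$ be continuous and piecewise polynomial with finitely many pieces. Under (4) and with bounded penalties, the sequences $\{z_t\}$ and $\{\lambda_t\}$ converge, and so do the voltages at both ends of every line joining two regions. Every limit point $x^*$ satisfies (2) and*

$$0\in\partial F(x^*)+\partial\eta_{\mathcal X}(x^*)+A^T\lambda^*. \tag{7}$$

*If $F$ is $C^2$ near $x^*$, and the constraints defining $\mathcal X$ satisfy the Mangasarian–Fromovitz qualification at $x^*$, then (7) also holds with proximal subgradients, as in [1].*

**Proof.** The powers and the squared voltage magnitudes are polynomials in the real variables, so the data are semialgebraic. By Theorem 1, $Ax_t=z_t+r_t$ converges, and this vector determines the voltages in question. Since $F$ is locally Lipschitz, (F1) turns (2) into (7).

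Under the qualification, every $v\in\partial\eta_{\mathcal X}(x^*)$ is a combination of gradients of active constraints $p_j=0$ or $p_j\le0$, with nonnegative coefficients on the inequalities [12, 6.14]. The same combination of the polynomials $p_j$ is nonpositive on $\mathcal X$ and vanishes at $x^*$. Taylor's formula gives $v^T(x-x^*)\le C\|x-x^*\|^2$ on $\mathcal X$, so $v$ is a proximal subgradient of $\eta_{\mathcal X}$. The gradient of a $C^2$ function is also a proximal subgradient. ∎

## Assessment of the hypotheses

Each example has two regions and satisfies the standing assumptions of [1], including solvability of (1). All penalties equal one scalar $\epsilon_t$, and the two penalty rules coincide. The box has sides $[-1,1]$. Unless stated otherwise, $\mathcal Z=\{(u,u)\}$, $A=I$ and $\lambda_0=0$.

### Bounded penalties

Suppose that the two regions share their data, their starting point and a deterministic solver. Then they hold the same point $u_t$ at all times. The residual and the multipliers vanish, the penalty stays constant, and each region locally minimizes $F_k(u)+\frac\epsilon2\|u-u_t\|^2$ over $\mathcal X_k$. Examples 1 and 3 are of this type.

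**Example 1 (No convergence without subanalyticity).** Let $\mathcal X_k$ be the closure of the helix

$$\gamma(\varphi)=(\cos\varphi,\ \sin\varphi,\ e^{-\varphi}),\qquad\varphi\ge0 .$$

Let $F_k$ be the square of the third coordinate, $\epsilon=8$, and $u_0=\gamma(1)$. Writing $y_t$ for the third coordinate of $u_t$, descent means

$$4\|u_{t+1}-u_t\|^2\le y_t^2-y_{t+1}^2 .$$

Hence $y_t/2\le y_{t+1}\le y_t$, so $u_t=\gamma(\varphi_t)$ with $0\le\varphi_{t+1}-\varphi_t\le\log2$. Local minimality along the helix gives

$$e^{-2\varphi_{t+1}}=4\,\gamma'(\varphi_{t+1})^T\bigl(\gamma(\varphi_{t+1})-\gamma(\varphi_t)\bigr),$$

which rules out a finite limit for $\varphi_t$. So $\varphi_t\to\infty$ in steps shorter than $1$, and $\cos\varphi_t$ has no limit. Neither $\{z_t\}$ nor $\{x_t\}$ converges, although $A=I$. The argument applies even to an exact global solver.

**Example 2 (The limit can maximize the cost).** Join two buses by a line of unit conductance, and make each bus a region. Take $f_i(P)=P$, $|V_i|=1$, $|P_i|\le3$ and $|Q_i|\le3$, with the OPF choice of $A$ and $\mathcal Z$ and $\rho=\zeta=1$. Then

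$$P_1=P_2=2-\tfrac12|V_1+V_2|^2 .$$

Start both regions at $(V_1,V_2)=(1,-1)$ with $\epsilon=2$. Each region minimizes

$$2+\tfrac12|V_1+V_2|^2+|V_1-V_2-2|^2,$$

whose unique global minimum is $(1,-1)$. The iterates and the penalty are therefore constant. Yet the total loss $|V_1-V_2|^2$ is maximal at this point, and every small nonzero rotation of $V_2$ reduces it.

**Example 3 (Proximal subgradients may not exist).** Take $\mathcal X_k=[-1,1]$, $F_k(u)=u|u|^{1/2}$, $\epsilon=1$ and $u_0=1$. The subproblem is strictly convex on $[0,u_t]$, with an interior minimum given by

$$u_{t+1}+\tfrac32u_{t+1}^{1/2}=u_t .$$

This is an admissible step, and $u_t\to0$. The only candidate for a proximal subgradient at $0$ is $F_k'(0)=0$. It fails, because $F_k(-u)/u^2\to-\infty$ as $u\downarrow0$.

### Unbounded penalties

**Example 4 (The primal variables can oscillate).** Let $\mathcal X_k=\{-1,1\}$, $F=0$, $x_0=\lambda_0=(1,-1)$ and $\epsilon_0\ge2$. If $\lambda_t=x_t=\pm(1,-1)$, then $z_t=0$, the global minimum of (3) is $x_{t+1}=-x_t$, and

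$$\lambda_{t+1}=\mathcal P[(1-\epsilon_t)x_t]=x_{t+1}.$$

Every test fails, so $\epsilon_t=\tau^t\epsilon_0$. The sequence $\{x_t\}$ alternates forever, although $A=I$.

**Example 5 (The growth condition cannot be dropped).** Each region has variables $(a,b,w)$ and cost $w$. Let $A_1(a,b,w)=(a,b)$ and $A_2(a,b,w)=(a,-b)$. The set $\mathcal X_k$ is the union of three disjoint segments,

$$S_1=\{(a,0,5-a)\},\qquad S_2=\{(a,0,a)\},\qquad S_3=\{(a,a,-1)\},\qquad |a|\le2 .$$

Take $\theta=\frac14$, $\tau=8$ and $\epsilon_0=100$, and let both regions start at $(1,0,1)$ and make the same choices. Then $z_t=(a_t,0,a_t,0)$ and $\lambda_t=(0,\mu_t,0,-\mu_t)$ with $|\mu_t|\le1$. The test is $|b_{t+1}|\le|b_t|/4$, and each region has the objective

$$w+\mu_tb+\tfrac{\epsilon_t}2\bigl((a-a_t)^2+b^2\bigr).$$

Its minima on $S_1,S_2,S_3$ are local minima over $\mathcal X_k$. In the range used below they occur, respectively, at

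$$a=a_t+1/\epsilon_t,\qquad a=a_t-1/\epsilon_t,\qquad a=\tfrac12(a_t-\mu_t/\epsilon_t).$$

Choosing the minimum on the current segment is always admissible. The solver repeats the following cycle.

1. It stays on $S_2$, with constant penalty, until $a_t\le\epsilon_t^{-1/2}$. At that time $a_t\ge0.9\,\epsilon_t^{-1/2}$, so $\epsilon_ta_t\ge9$.
2. It moves to $S_3$. This is a descent step, since the minimum there is at most $-1+0.1+0.5<0$, while the current value is $a_t>0$. As long as $\epsilon_ta_t\ge4$, a step to or within $S_3$ gives $\frac38a_t\le a_{t+1}\le\frac58a_t$, and the test fails. Hence $\epsilon_ta_t$ increases, and $\epsilon_ta_t^2$ grows by a factor of at least $\frac98$ per step. The solver stays until $\epsilon_ta_t^2\ge14$.
3. The current value now exceeds $5$, so it may move to $S_1$. It stays there, with constant penalty, until $a_t\ge1$.
4. Since now $a_t<5-a_t$, it may return to $S_2$.

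Each cycle raises the penalty and contains both a value $a_t\le0.1$ and a value $a_t\ge1$. Thus the penalties are unbounded and $\{z_t\}$ does not converge, although the cost is linear and the constraints are semialgebraic.

## Conclusions

Under the standing assumptions and with bounded penalties, one decreasing sequence shows that every limit point of Algorithm 1 is a KKT point. For subanalytic data, including OPF with piecewise polynomial costs, the same sequence shows that the consensus variables converge. The printed claims of convergence for arbitrary continuous data and of local minimality are false.

Boundedness of the penalties remains a hypothesis on the run, and we do not derive it from the network data. For unbounded penalties, our guarantee is limited to the setting of Theorem 2 and does not include feasibility of the limit points.
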